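# Gossip with Stochastic Agent Availability Accelerates at the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by networks whose agents are only intermittently available, we ask how fast gossip can be when each agent is active with probability $p$ and the gossip matrix may be any doubly stochastic function of the round and of the current active set. Known guarantees vary smoothly with $p$. We show that the optimum has a phase transition. On the grid of side $M$, in every dimension $d\ge2$, the best averaging time is $\Theta(M^2)$ below the site percolation threshold $p_c$ and $\Theta(M)$ above it. The best network regret of Gossip-FTRL correspondingly drops from $\Theta(M\sqrt T)$ to the accelerated rate $\Theta(\sqrt{MT})$, without momentum. At $p_c$ in the plane, the averaging time is polynomially separated from both rates. We also determine how far agents must see. If they observe activations within distance $r$, the best averaging time above $p_c$ is $M+M^2e^{-\Theta(r^{d-1})}$, up to constants when $d=2$ and up to a factor $\log^2M$ otherwise.

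## 1 INTRODUCTION

Gossip is the standard way of spreading information in distributed optimization: each agent repeatedly replaces its state with a weighted average of its neighbors' states (Boyd et al., 2006). In distributed online optimization, the speed of this averaging determines how the regret depends on the network (Hosseini et al., 2013).

Achddou, Cesa-Bianchi and Qiu (2024) studied this problem when agents are active at random and only active agents communicate. Their algorithm, Gossip-FTRL, is defined for doubly stochastic matrices supported on the active graph. For Laplacian weights they computed the spectral gap exactly and found that its inverse is of order $\kappa/p^2$, where $\kappa$ is the condition number of the network. They left open whether the accelerated gossip of Wan et al. (2024) has a counterpart for $p<1$.

The quantity $\kappa/p^2$ shows no trace of the main structural change in the active graph. On the planar grid, that graph consists of small pieces when $p<p_c\approx0.59$ and has a giant component when $p>p_c$. In this work we ask whether the *best* gossip matrices notice the difference. One might expect that they do not, since a message moves one hop per round and the active set is then redrawn. We show that percolation decides whether gossip can be accelerated by the choice of weights alone.

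The reason is that the asymmetric part of a doubly stochastic matrix is a circulation. It can push mass along an edge only if that edge lies on a cycle that is entirely active in the same round.

**Main contributions.**

- Above $p_c$, we construct gossip matrices that average the grid $[M]^d$ in $O(M)=O(\sqrt\kappa)$ rounds, which is optimal.
- Below $p_c$, no choice of matrices improves on Laplacian weights by more than a constant factor. This holds on every bounded-degree network whose active clusters have sizes with bounded second moment.
- At $p_c$ in the plane, the optimal time lies between $M^{1+c}$ and $M^{2-c}$ for some $c>0$.
- We determine the trade-off between speed and the distance at which agents observe activations. In the plane, distance $\Theta(\log M)$ is necessary and sufficient for the optimal time.
- We transfer the upper and lower bounds for the grid to the network regret of Gossip-FTRL.

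**Technical challenges.** A one-step spectral gap cannot certify acceleration, so we analyze products of random nonsymmetric matrices. We arrange that, in expectation, the two halves of a long thin box move in opposite directions. The two streams must exchange very little mass, although each is rebuilt in every round from local information and must be exactly conservative. We achieve this by deriving the flow from a first-passage distance. For the lower bounds, we split an arbitrary gossip matrix into conservative pieces with small supports and charge each piece to the energy that the matrix itself dissipates.

## 2 SETTING AND NOTATION

Let $G=(V,E)$ be a connected graph on $N$ agents. Let $\lambda_1$ and $\lambda_{N-1}$ be the largest and smallest nonzero eigenvalues of its Laplacian, and let $\kappa=\lambda_1/\lambda_{N-1}$. In round $t$, each agent belongs to the active set $S_t$ with probability $p\in(0,1)$, independently across agents and rounds. An edge is *active* if both endpoints are. A *cluster* is a connected component of the active graph. A *gossip matrix* for $S$ is a nonnegative doubly stochastic matrix whose off-diagonal entries vanish outside the active edges.

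A *rule* is a sequence of maps $S\mapsto W_t(S)$, where $W_t(S)$ is a gossip matrix for $S$. We write $W_t=W_t(S_t)$ and $P_t=\mathbb E W_t$. The rule has *radius* $r$ if row $v$ of $W_t(S)$ depends only on the activations within graph distance $r$ of $v$. Its *averaging time* is
$$\tau=\min\Big\{k:\ \mathbb E\|W_{s+k}\cdots W_{s+1}f\|^2\le\tfrac12\|f\|^2\ \text{ for all } s\ge0,\ f\perp\mathbf 1\Big\}.$$
Let $\tau^*$ be the minimum of $\tau$ over all rules, and $\tau_r^*$ the minimum over rules of radius $r\ge1$.

The Laplacian rule is $W_t=I-\mathrm{Lap}(G_t)/\lambda_1$, where $G_t$ is the active graph. It has radius 1, and $\tau\le\lceil\kappa/p^2\rceil$ because $W_t^2\preceq W_t$ and $P_t=I-p^2\mathrm{Lap}(G)/\lambda_1$ (Achddou et al., 2024).

The *grid* is $[M]^d$ with nearest-neighbor edges and $d\ge2$, so that $\kappa\asymp M^2$. We write $p_c$ for the site percolation threshold of $\mathbb Z^d$. The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $p$. We assume that $M$ exceeds such a constant. On any vertex set, $J$ denotes the orthogonal projection onto constant vectors.

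**Remark 1.** Rules have no memory: the matrices are independent across rounds, as in the analysis of Achddou et al. Our lower bounds concern this class and make no claim about protocols with buffers or momentum. A radius larger than 1 is an additional assumption, which holds for example when wake-up times are drawn in advance and shared nearby. Theorems 2 and 3 show that acceleration requires it.

## 3 THE BELT RULE

A *belt* is a box $B=[L]\times[w]\times Q$ with $L\ge w\ge200$, where $Q\subset\mathbb Z^{d-2}$ is a box with sides at most $w$. Let $A=w|Q|$ be the size of a slice $\{x_1=j\}$. *Cut $j$* is the set of edges from slice $j$ to slice $j+1$. Let $\mathcal I=\mathbb Z\cap[w/4,L-w/4]$, and define the *median* of the belt as
$$\big\{x\in B:\ x_1\in\mathcal I,\ |x_2-\tfrac{w+1}2|\le w/20\big\}.$$
Let $R$ be the reflection $x_2\mapsto w+1-x_2$, also viewed as a permutation matrix.

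A *circulation* is a function on oriented edges with $\theta(u,v)=-\theta(v,u)$ and $\sum_v\theta(u,v)=0$ for all $u$. Suppose that each $S\subseteq B$ is assigned a circulation $\theta=\theta_S$, supported on active edges, with $|\theta|\le1/(8d)$. Given $\delta\in(0,1]$, set
$$W^0(S)(u,v)=\theta_S(u,v)_++\frac{\delta}{8d}\,\mathbb 1\{uv\text{ is an active edge}\}\qquad(u\ne v),$$
and choose the diagonal so that rows sum to one. Columns also sum to one, because $\theta_S$ is a circulation. The *belt rule* is
$$W(S)=\tfrac12\big(W^0(S)+R\,W^0(RS)^\top R\big).$$
It is a gossip matrix for $S$ with diagonal entries at least $1/2$.

The next lemma describes the circulations we need. All proofs are in the appendix.

**Lemma 1.** *Suppose that, for some $\nu>0$ and $\Lambda\ge1$:*

1. *$|\mathbb E\theta|\le\Lambda\nu$ on every edge;*
2. *$\mathbb E\theta=0$ and $\mathbb E|\theta|\lesssim\delta$ on every edge touching the median;*
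3. *for each $j\in\mathcal I$, the sum of $\mathbb E\theta$ over the edges of cut $j$ above the median is $\nu A$.*

*Then $P=\mathbb EW(S)$ satisfies $\|P^k-J\|\le1/4$ for all $k\ge C\sigma$, where*
$$\sigma=\frac{\Lambda^2w^2}{\delta}+\frac{\delta L^2}{\nu^2w^2}+\frac1{\nu^2}.$$

Here $\nu$ measures the speed of the streams, and $w^2/\delta$ is the time needed to pass from one stream to the other. If $\nu$ and $\Lambda$ are of order one, then $\delta=w^2/L$ gives $\sigma\asymp L$. To average the grid, we tile it with belts and periodically change their direction.

## 4 UPPER BOUNDS

**Theorem 1.** *On the grid, if $p>p_c$, then for every $r\ge1$,*
$$\tau_r^*\lesssim\min\Big\{M+M^2e^{-cr},\ \ M\log^2M+M^2e^{-cr^{d-1}}\Big\}.$$
*If $d=2$ and $p=p_c$, then $\tau^*\lesssim M^{2-c}$.*

In particular, a rule of radius $O(\log M)$ averages in $O(M)$ rounds throughout the supercritical phase. Each agent still stores one vector and sends it once per active round.

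## 5 LOWER BOUNDS

Our first lower bound holds on any network. Let $\mathcal C(v)$ be the cluster of $v$, taken to be empty if $v$ is inactive, and let $\chi=\max_v\mathbb E|\mathcal C(v)|^2$.

**Theorem 2.** *If $G$ has maximum degree $\Delta$, then*
$$\tau^*\ge\frac{1-p}{128\,\Delta\,\chi}\,\kappa\qquad\text{and}\qquad\tau_r^*\ge c(\Delta,p,r)\,\kappa,$$
*where $c(\Delta,p,r)>0$ depends only on its arguments.*

On bounded-degree networks with $p$ fixed, beating Laplacian weights therefore requires both large clusters and an unbounded radius. On the grid we can be more precise.

**Theorem 3.** *On the grid:*

1. *$\tau^*\gtrsim M$ for every $p$;*
2. *$\tau^*\gtrsim M^2$ if $p<p_c$;*
3. *$\tau^*\gtrsim M^{1+c}$ if $d=2$ and $p=p_c$;*
4. *$\tau_r^*\gtrsim M^2e^{-Cr^{d-1}}$ for every $p$ and $r$.*

Together with Theorem 1 and the Laplacian rule, this identifies the transition.

**Corollary 1.** *In every dimension $d\ge2$,*
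$$\tau^*\asymp\begin{cases}M^2&\text{if }p<p_c,\\ M&\text{if }p>p_c.\end{cases}$$
*For $p>p_c$, the least radius that allows averaging time $M^{1+o(1)}$ is of order $(\log M)^{1/(d-1)}$.*

## 6 NETWORK REGRET

Let the decision set $\mathcal X$ be a Euclidean unit ball, with projection $\Pi$. The local losses $\ell_t(v,\cdot)$ are convex, 1-Lipschitz on the ambient space, and fixed in advance. With the Euclidean regularizer, Gossip-FTRL starts from $z_1=0$ and runs
$$x_t(v)=\Pi\big(-\eta z_t(v)\big),\qquad z_{t+1}=W_tz_t+g_t.$$
Row $v$ of $g_t$ is a subgradient of $\ell_t(v,\cdot)$ at $x_t(v)$ if $v\in S_t$, and is zero otherwise. Omitting rounds with $S_t=\emptyset$, the network regret is
$$\sum_{t\le T}\frac1{|S_t|^2}\sum_{u,v\in S_t}\ell_t\big(v,x_t(u)\big)-\min_{x\in\mathcal X}\sum_{t\le T}\frac1{|S_t|}\sum_{v\in S_t}\ell_t(v,x).$$
Let $\mathcal R_T^*$ be its worst-case expectation under the best rule and learning rate. Let $\mathcal R^*_{T,r}$ be the same quantity for rules of radius $r$.

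**Theorem 4.** *On the grid, for $T\ge M^2$, all bounds of Theorems 1 and 3 hold with $\tau^*$ and $\tau_r^*$ replaced by $(\mathcal R_T^*)^2/T$ and $(\mathcal R_{T,r}^*)^2/T$. Moreover,*
$$\mathcal R_T^*\asymp\begin{cases}\kappa^{1/2}\sqrt T&\text{if }p<p_c,\\ \kappa^{1/4}\sqrt T&\text{if }p>p_c.\end{cases}$$

**Comparison with previous bounds.** On the planar grid with fixed $p$, the bound of Achddou et al. (2024, Theorem 1) is of order $N^{3/4}\sqrt T$ under its best tuning. The exact orders are $N^{1/2}\sqrt T$ below $p_c$ and $N^{1/4}\sqrt T$ above it. In the same normalization, Wan et al. (2024) obtain $N^{1/4}\sqrt{T\log N}$. Their guarantee is stronger in that it holds for each agent, but it uses momentum and assumes that all agents are always active.

## 7 OPEN PROBLEMS

We have not determined the exponent at $p_c$ in the plane, and we have not treated $p=p_c$ for $d\ge3$. Our critical construction improves when the circuits it uses are shorter, which suggests a connection with the chemical distance exponent. For $d\ge3$, we do not know whether radius $O((\log M)^{1/(d-1)})$ suffices for time $O(M)$ rather than $O(M\log^2M)$. Finally, Theorem 2 holds on all networks, and it would be interesting to know which ones admit a supercritical converse.

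## References

- J. Achddou, N. Cesa-Bianchi and H. Qiu (2024). Distributed online optimization with stochastic agent availability. arXiv:2411.16477.
- M. Aizenman and D. Barsky (1987). Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108.
- S. Boyd, A. Ghosh, B. Prabhakar and D. Shah (2006). Randomized gossip algorithms. *IEEE Trans. Inf. Theory* 52.
- S. Chatterjee (2023). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.
- F. Chen, L. Lovász and I. Pak (1999). Lifting Markov chains to speed up mixing. *STOC*.
- P. Diaconis, S. Holmes and R. Neal (2000). Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.* 10.
- A. Eberle and F. Lörler (2026). Relaxation times of non-reversible Markov processes. arXiv:2607.10801.
- M. Even et al. (2021). A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644.
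- M. Franceschetti, O. Dousse, D. Tse and P. Thiran (2007). Closing the gap in the capacity of wireless networks via percolation theory. *IEEE Trans. Inf. Theory* 53.
- G. Grimmett and H. Kesten (1984). First-passage percolation, network flows and electrical resistances. *Z. Wahrsch. Verw. Gebiete* 66.
- S. Hosseini, A. Chapman and M. Mesbahi (2013). Online distributed optimization via dual averaging. *CDC*.
- K. Jung, D. Shah and J. Shin (2010). Distributed averaging via lifted Markov chains. *IEEE Trans. Inf. Theory* 56.
- H. Kesten (1982). *Percolation Theory for Mathematicians*. Birkhäuser.
- P. Mathieu (2006). Carne–Varopoulos bounds for centered random walks. *Ann. Probab.* 34.
- M. Menshikov (1986). Coincidence of critical points in percolation problems. *Soviet Math. Dokl.* 33.
- F. Orabona (2019). A modern introduction to online learning. arXiv:1912.13213.
- M. Penrose and A. Pisztora (1996). Large deviations for discrete and continuous percolation. *Adv. Appl. Probab.* 28.
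- A. Pisztora (1996). Surface order large deviations for Ising, Potts and percolation models. *Probab. Theory Related Fields* 104.
- S. Roch (2005). Bounding fastest mixing. *Electron. Commun. Probab.* 10.
- L. Russo (1981). On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56.
- S. Sardellitti, M. Giona and S. Barbarossa (2010). Fast distributed average consensus algorithms based on advection-diffusion processes. *IEEE Trans. Signal Process.* 58.
- G. I. Taylor (1953). Dispersion of soluble matter in solvent flowing slowly through a tube. *Proc. R. Soc. A* 219.
- Y. Wan, T. Wei, B. Xue, M. Song and L. Zhang (2024). Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173.
- D. Wei (2021). Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.* 64.

## A Additional related works

On a reliable torus, optimizing a fixed symmetric matrix does not improve the order $M^2$ (Roch, 2005). Faster averaging is usually obtained by adding state. One way is to lift the chain (Chen et al., 1999; Diaconis et al., 2000; Jung et al., 2010). Another is momentum, which also works for randomized pairwise gossip (Even et al., 2021).

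A belt imitates the chain of Diaconis et al., with its two halves in the role of the two velocities. Sardellitti et al. (2010) proposed speeding up consensus by advection, and the first two terms of $\sigma$ in Lemma 1 are a discrete form of the dispersion law of Taylor (1953). The proof of that lemma first bounds the singular value gap studied by Chatterjee (2023) and Eberle and Lörler (2026). It then passes from resolvent bounds to decay, in the spirit of Wei (2021).

Franceschetti et al. (2007) used percolation paths for routing in a static random network. The duality between planar flows and first-passage distances appears in Grimmett and Kesten (1984). Our cluster bound builds on the principle that chains made of short cycles are diffusive (Mathieu, 2006). We know of no earlier result locating a threshold for the optimal gossip matrices under random availability, or determining their dependence on the radius.

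## B Preliminary results

For an edge $e=(u,v)$, write $\nabla g(e)=g(v)-g(u)$. Sums over edges count each edge once. For a doubly stochastic $P$, let
$$\mathcal E_P(g)=\tfrac12\sum_{u,v}P(u,v)|g(v)-g(u)|^2=\operatorname{Re}\langle g,(I-P)g\rangle.$$
We have $\|g\|^2-\|Pg\|^2=\frac12\sum_{u,v,v'}P(u,v)P(u,v')|g(v)-g(v')|^2$. Keeping the terms with $v=u$ or $v'=u$ gives
$$\|g\|^2-\|Pg\|^2\ge2\min_vP(v,v)\;\mathcal E_P(g).\tag{1}$$

We use three classical facts on site percolation in $\mathbb Z^d$.

**(P1)** If $p<p_c$, the diameter of the cluster of a vertex has an exponential tail (Menshikov, 1986; Aizenman and Barsky, 1987).

**(P2)** If $d=2$ and $p=p_c$, each of the following has probability at least $c$, for all large $n$: the annulus $[-2n,2n]^2\setminus[-n,n]^2$ contains an active circuit around its hole; no active path crosses that annulus (Russo, 1981; Kesten, 1982).

By independence of disjoint annuli, there is then $\alpha\in(0,1)$ for which two events have probability $O(j^{-\alpha})$. The first is that a given vertex is joined to distance $j$ by an active path. The second is that a given face is joined to distance $j$ by a dual path crossing no active edge.

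**(P3)** If $p>p_c$, there is $c_0>0$ with the following property. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $K$, with probability at least $1-\exp(-c_\epsilon K^{d-1})$, the largest cluster of a cube of side $K$ has at least $c_0K^d$ vertices and every other cluster of the cube has fewer than $\epsilon K^d$ (Pisztora, 1996; Penrose and Pisztora, 1996).

The next lemma reduces upper bounds to the study of mean matrices.

**Lemma 2.** *If a rule has diagonal entries at least $1/2$, and $\|P_{s+k}\cdots P_{s+1}-J\|\le1/2$ for all $s$, then $\tau\le2k$.*

*Proof.* Take $s=0$ to simplify notation. Let $f_0\perp\mathbf1$, $f_t=W_tf_{t-1}$ and $\xi_t=(W_t-P_t)f_{t-1}$. The matrix $2W_t-I$ is doubly stochastic and hence a contraction. The parallelogram law then gives $\|f_t-f_{t-1}\|^2\le\|f_{t-1}\|^2-\|f_t\|^2$. Since $\xi_t$ is the conditionally centered version of $f_t-f_{t-1}$,
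$$\sum_{t\le k}\mathbb E\|\xi_t\|^2\le\|f_0\|^2-\mathbb E\|f_k\|^2.$$
The terms of $f_k=P_k\cdots P_1f_0+\sum_tP_k\cdots P_{t+1}\xi_t$ are orthogonal in expectation. Thus $\mathbb E\|f_k\|^2\le\frac14\|f_0\|^2+\|f_0\|^2-\mathbb E\|f_k\|^2$, that is, $\mathbb E\|f_k\|^2\le\frac58\|f_0\|^2$. Apply this twice. ∎

**Lemma 3.** *Fix integers $L,w_2,\dots,w_d\le M$. Suppose that every box with first side in $[L,4L]$ and $i$-th side in $[w_i,2w_i]$, $i\ge2$, has a time-independent rule of radius $r$, with diagonal at least $1/2$, whose mean satisfies $\|P^k-J\|\le1/2$. Then on the grid $\tau_r^*\lesssim k(M/L)^2$.*

*Proof.* Split $[M]$ into $m\le M/L$ intervals with lengths in $[L,2L]$. Group consecutive intervals into pairs in the two staggered ways, leaving single intervals at the ends where necessary. Use each grouping along each coordinate direction, and split the remaining directions into intervals of the permitted lengths. This gives $2d$ partitions of the grid into boxes. Let $J_i$ be the projection that averages over each box of partition $i$.

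The rule cycles through the partitions, running the box rules for $k$ rounds on each. Let $f_0\perp\mathbf1$, let $f_i$ be its image under the mean matrices after $i$ phases, and let $D=\|f_0\|^2-\|f_{2d}\|^2$. By assumption,
$$\|f_{i-1}\|^2-\|f_i\|^2\ge\tfrac34\|(I-J_i)f_{i-1}\|^2,\qquad\|f_i-f_{i-1}\|\le\tfrac32\|(I-J_i)f_{i-1}\|.$$
The triangle inequality gives $\|(I-J_i)f_0\|^2\lesssim D$ for every $i$.

Write $\operatorname{Var}(U)=\min_b\sum_{v\in U}(f_0(v)-b)^2$. On an axis-parallel line, let $Y$ be the sum of $\operatorname{Var}$ over the parts of both groupings, and let $b_1,\dots,b_m$ be the means of $f_0$ on the intervals. The variances of the intervals sum to at most $Y$, and $\frac L2\sum_j(b_{j+1}-b_j)^2\le Y$. Hence the line has variance at most $(1+4m^2)Y$.

By the Efron–Stein inequality, $\|f_0\|^2$ is at most the sum of the variances of all axis-parallel lines. The variances of disjoint segments of a box sum to at most the variance of the box. Therefore
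$$\|f_0\|^2\le5m^2\sum_i\|(I-J_i)f_0\|^2\lesssim m^2D.$$
Each period of $2dk$ rounds thus multiplies the squared norm by at most $1-c/m^2$. Incomplete periods do not increase it, so Lemma 2 applies with $O(km^2)$ in place of $k$. ∎

## C Proof of Lemma 1

Write $\mathcal E=\mathcal E_P$. For $e=(u,v)$, let $a(e)=P(u,v)-P(v,u)$ and $\mu(e)=\frac12(P(u,v)+P(v,u))$. Since $RS$ and $S$ have the same law, $RPR=P^\top$ and $a(e)=\frac12(\mathbb E\theta(e)-\mathbb E\theta(Re))$.

A circulation has zero total flux through each cut, so its flux below the median is determined by the flux through and above it. It follows that $|a|\le\Lambda\nu$, that $a=0$ on edges touching the median, and that $a$ has flux $\nu A$ above the median in each cut $j\in\mathcal I$. Also, $\mu\gtrsim\delta$ everywhere, and $\mu\lesssim\delta$ on edges touching the median. In particular,
$$\Lambda^2w^2\|\nabla g\|^2\lesssim\sigma\,\mathcal E(g).\tag{2}$$

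**Step 1.** We show that every $g$ satisfies
$$\|g-Jg\|^2\lesssim\sigma\,\mathcal E(g)+\sigma^2\|(P-I)g\|^2.\tag{3}$$
It suffices to treat real $g$. Let $m_j$ be its mean on slice $j$. Add a constant to $g$ so that $\sum_{j\in\mathcal I}m_j=0$, and put $s^2=A\sum_{j\in\mathcal I}m_j^2$. The Poincaré inequality on slices gives
$$\sum_x(g(x)-m_{x_1})^2\le w^2\|\nabla g\|^2.\tag{4}$$
Each of the at most $w$ indices $j\notin\mathcal I$ has a partner $j'=j\pm\lceil w/4\rceil\in\mathcal I$, and $A(m_j-m_{j'})^2\le w\|\nabla g\|^2$. Each partner is used at most twice. Hence
$$\|g-Jg\|^2\le\|g\|^2\lesssim s^2+w^2\|\nabla g\|^2.\tag{5}$$

Let $\zeta(x_2)$ increase linearly from 0 to 1 across the range $|x_2-\frac{w+1}2|\le w/20$, and be constant on either side. Define
$$h(j)=\sum_{i\in\mathcal I,\ i<j}m_i,\qquad\phi(x)=\zeta(x_2)h(x_1).$$
Then $h$ vanishes outside $\mathcal I$, and $A\sum_jh(j)^2\le L^2s^2$. The gradient of $\phi$ can be nonzero on only two kinds of edges. On cut $j\in\mathcal I$ it equals $\zeta m_j$. On edges in direction 2 that touch the median, its absolute value is at most $10|h|/w$. Thus
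$$\|\phi\|\le Ls,\qquad\mathcal E(\phi)\lesssim(1+\delta L^2/w^2)s^2.$$

Let $\bar g(e)$ be the average of $g$ over the endpoints of $e$. Because the columns of $P$ sum to one,
$$\langle\phi,(I-P)g\rangle=\sum_e\mu\,\nabla\phi\,\nabla g+\sum_ea\,\nabla\phi\,\bar g.$$
Only the cuts $j\in\mathcal I$ contribute to the last sum. Replacing $\bar g$ by $m_j$ on cut $j$ turns that sum into $\nu s^2$. By (4), the error made is $O(\Lambda\nu sw\|\nabla g\|)$. Applying Cauchy–Schwarz to the other two terms and dividing by $\nu s$, we get
$$s\lesssim\Lambda w\|\nabla g\|+\frac L\nu\|(P-I)g\|+\Big(\frac1\nu+\frac{\sqrt\delta L}{\nu w}\Big)\mathcal E(g)^{1/2}.$$
The AM–GM inequality gives $L/\nu\le\sigma$. With (2) and (5), this proves (3).

**Step 2.** Let $z\in\mathbb C$ with $|z|=1$, let $g\perp\mathbf1$ be a complex unit vector, and let $\epsilon=\|(P-z)g\|$. We show that $\epsilon\gtrsim1/\sigma$. We may assume that $\sigma\epsilon$ is below a small constant.

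By (1), $\mathcal E(g)\le1-\|Pg\|^2\le2\epsilon$. Since also $\mathcal E(g)\ge1-\operatorname{Re}z-\epsilon$, we get $1-\operatorname{Re}z\le3\epsilon$.

By (4) and (2), $\|Rg-g\|^2\lesssim\sigma\epsilon$, so the real number $\langle g,Rg\rangle$ is at least $1/2$. The matrix $RP$ is symmetric, so $\langle g,RPg\rangle$ is real. It lies within $\epsilon$ of $z\langle g,Rg\rangle$, and therefore $|\operatorname{Im}z|\le2\epsilon$.

Consequently $\|(P-I)g\|\le6\epsilon$. Now (3) gives $1\lesssim\sigma\epsilon+\sigma^2\epsilon^2$, as required.

**Step 3.** For $g\perp\mathbf1$, let $\omega_t=\min\{t,2k-t\}$ and $F(z)=\sum_{t=0}^{2k}\omega_tz^{-t}P^tg$. Then
$$(z-P)F(z)=\sum_{t=1}^{2k}(\omega_t-\omega_{t-1})z^{1-t}P^tg.$$
Apply Step 2 to $F(z)$ and integrate over the unit circle. Since $\|P^tg\|$ is nonincreasing, Parseval's identity gives
$$\frac{k^3}3\|P^kg\|^2\le\sum_t\omega_t^2\|P^tg\|^2\lesssim\sigma^2k\|g\|^2.$$
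Thus $\|P^k-J\|\lesssim\sigma/k$. ∎

## D Proof of Theorem 1

A finitely supported function $\psi$ on the faces of $\mathbb Z^2$ defines a circulation. Its value on an oriented edge is the value of $\psi$ on the right minus the value on the left. Given a set of open edges, let $\operatorname{dist}(y,y')$ be the least number of open edges crossed by a dual path between the faces $y$ and $y'$. Distances from the median are measured in the sup norm of the first two coordinates.

### D.1 The supercritical case

Let $n\ge1$, and let $K$ be at least a large constant $K_0$. Consider a belt with $w\in[200nK,400nK]$, with the sides of $Q$ in $[3K,6K]$, and with $L\ge w^2$.

**A coarse lattice.** Take a planar array $(B_i)_{i\in\mathbb Z^2}$ of adjacent cubes of side $K$, parallel to the first two axes. Place it so that the concentric cubes $\hat B_i$ of side $3K$ fit within $Q$ in the remaining coordinates. Let $o_i$ be a vertex of the largest cluster of $B_i$, with ties broken lexicographically.

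Call an edge $ij$ of the coarse lattice $\mathbb Z^2$ *open* if $o_i$ and $o_j$ exist and are joined by an active path in $\hat B_i\cup\hat B_j$. In that case the first such simple path, in a fixed order, is the *route* of $ij$.

Apply (P3) with $\epsilon=c_03^{-d}$ to $B_i$, $B_j$ and $\hat B_i$. On the three good events, $o_i$ and $o_j$ both belong to the largest cluster of $\hat B_i$. So $ij$ is closed with probability at most $3e^{-cK^{d-1}}$. Each region $\hat B_i\cup\hat B_j$ meets boundedly many others, so any $n$ coarse edges include at least $cn$ independent ones.

Call a coarse face *shielded* if every self-avoiding dual path of $2n$ steps from it crosses at least $n$ open edges. There are at most $4^{2n}$ such paths, and at most $2^{2n}$ subsets of each. For $K_0$ large, a union bound gives a constant $c_1>0$ with
$$\Pr(\text{a given face is not shielded})\le e^{-c_1nK^{d-1}}.\tag{6}$$

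**The circulation.** Let $\Gamma$ be the set of coarse faces whose centers are within $w/10$ of the median. Define
$$\psi(y)=\max_{y'\in\Gamma\text{ shielded}}\big(n-\operatorname{dist}(y,y')\big)_+,$$
where an empty maximum is zero. This function changes by at most 1 across an open edge, and does not change across a closed edge. Send the resulting coarse circulation along the routes. The result is a circulation on active edges. Each edge lies on boundedly many routes, so multiplying by a small constant $\gamma$ gives a circulation $\theta$ with $|\theta|\le1/(8d)$.

Whether $y'$ is shielded is determined within $2n$ dual steps of $y'$. If it is, then $(n-\operatorname{dist}(\cdot,y'))_+$ is supported and determined within the same range. The region of a coarse edge lies within $2K$ of the centers of its two faces. So the construction involves only vertices within $w/10+(2n+2)K\le w/8$ of the median, all of which are in the belt. The resulting belt rule has radius $O(nK)$.

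**The mean flow.** Let $\Omega$ be the event that every face of $\Gamma$ is shielded. By (6), its complement has probability at most $\varepsilon=L^2e^{-c_1nK^{d-1}}$. Assume that
$$L\le\exp(c_1nK^{d-1}/4).\tag{7}$$
On $\Omega$ we have $\psi=n$ throughout $\Gamma$, so $\theta$ vanishes within $w/20$ of the median. By conservation, its flux above the median is the same through every cut $j\in\mathcal I$.

To compute this flux, choose such a cut that runs between two columns of cubes. Every used route that meets it lies wholly above or wholly below the median. The signed number of times a route crosses the cut equals that of its coarse edge. The flux above the median therefore telescopes to $\gamma n$.

It follows that $\theta'=\theta\,\mathbb 1_\Omega$ satisfies Lemma 1 with
$$\nu=\frac{\gamma n\Pr(\Omega)}A\asymp K^{1-d},\qquad\Lambda=\frac1\nu,\qquad\delta=\frac{w^2}L.$$
The mean $P'$ of its belt rule thus has $\|(P')^k-J\|\le1/4$ for some $k\lesssim K^{2(d-1)}L$.

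The belt rules of $\theta$ and $\theta'$ differ with probability at most $2\varepsilon$. Hence $\|P^k-(P')^k\|\le4k\varepsilon$, which is at most $1/4$ by (7) when $K_0$ is large. The local rule therefore satisfies $\|P^k-J\|\le1/2$, for this $k$ and all larger ones.

**Choice of parameters.** Let $L\le M$ exceed a large constant. For each choice in the table, every belt with length in $[L,4L]$ and the cross-section above meets our assumptions. Lemma 3 gives the last column.

| $K$ | $n$ | radius | averaging time |
|---|---|---|---|
| $K_0$ | $\lceil C\log L\rceil$ | $O(\log L)$ | $O(M^2/L)$ |
| $\lceil C(\log L)^{1/(d-1)}\rceil$ | $1$ | $O((\log L)^{1/(d-1)})$ | $O(M^2\log^2L/L)$ |

Take $L=\min\{M,\lfloor e^{cr}\rfloor\}$ in the first row and $L=\min\{M,\lfloor e^{cr^{d-1}}\rfloor\}$ in the second, with $c$ small enough that the radius is at most $r$. If $L$ falls below the required constant, then $r$ is bounded and the Laplacian rule suffices. After decreasing $c$, both bounds follow.

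### D.2 The critical case

Let $d=2$ and $p=p_c$. We now work on $\mathbb Z^2$ itself, with active edges as the open edges. Let $n=\lfloor w/200\rfloor$, and let $\Gamma$ be the rectangle of faces within $w/10$ of the median.

For a face $y$, let $D_y$ be the set of faces at $\operatorname{dist}$ zero from the square of faces $y+[-n,n]^2$. Let $\beta_y$ be the indicator of $D_y$ if $D_y\subseteq y+[-3n,3n]^2$, and zero otherwise. The first case has probability at least $c$ by (P2). Put
$$\psi=\gamma n^{-2}\sum_{y\in\Gamma}\beta_y.$$
Its circulation $\theta$ is determined within the belt and supported on active edges. For a small constant $\gamma$, it satisfies $|\theta|\le1/16$.

By translation invariance, $\mathbb E\psi=\gamma n^{-2}\,\mathbb 1_\Gamma*b$, where $b$ takes values in $[0,1]$, is supported in $[-3n,3n]^2$, and has sum of order $n^2$. So $\mathbb E\psi$ equals a constant of order one around the median, and vanishes near the boundary of the belt. Shifting $\Gamma$ by one step changes $O(n)$ terms of the convolution, so $|\mathbb E\theta|\lesssim1/n$. Conditions 1 and 3 of Lemma 1 hold with $\nu\asymp1/w$ and $\Lambda\asymp1$, and $\mathbb E\theta=0$ on edges touching the median.

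If $\beta_y$ changes across an edge, then one face of that edge is in $D_y$ and the other is outside the inner square. For a fixed edge and $j\ge0$, there are $O(n)$ choices of $y$ that put the edge on or outside the boundary of the inner square, at distance in $[j,j+1)$ from it. By (P2), each contributes probability $O((1+j)^{-\alpha})$. Hence
$$\mathbb E|\theta|\lesssim n^{-2}\sum_{j\le3n}n(1+j)^{-\alpha}\lesssim w^{-\alpha}.$$
Lemma 1 applies with $\delta=w^{-\alpha}$ and gives $\sigma\lesssim w^{2+\alpha}+L^2w^{-\alpha}$. Lemma 3, with $L=M$ and $w_2=\lceil M^{1/(1+\alpha)}\rceil$, yields $\tau^*\lesssim M^{2-\alpha/(1+\alpha)}$. ∎

## E Proofs of Theorems 2 and 3

Call a nonzero $f\perp\mathbf1$ *$\sigma$-slow* for a rule if, for all $t$ and all real $g$ with $\|g\|_\infty\le\|f\|_\infty$,
$$|\langle f,(P_t-I)g\rangle|\le\|f\|\sqrt{\mathcal E_{P_t}(g)/\sigma}+\|f\|^2/\sigma.$$

**Lemma 4.** *If $f$ is $\sigma$-slow, then $\langle f,P_{s+k}\cdots P_{s+1}f\rangle\ge\frac34\|f\|^2$ for all $s$ and all $k\le(1-p)\sigma/32$. In particular, $\tau\ge(1-p)\sigma/32$.*

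*Proof.* Let $g_i=P_{s+i}\cdots P_{s+1}f$, so that $\|g_i\|_\infty\le\|f\|_\infty$. An inactive agent has diagonal entry 1, so $P_t(v,v)\ge1-p$. By (1),
$$\sum_i\mathcal E_{P_{s+i}}(g_{i-1})\le\frac{\|f\|^2}{2(1-p)}.$$
Telescoping and Cauchy–Schwarz give
$$|\langle f,g_k-f\rangle|\le\Big(\sqrt{\frac k{2(1-p)\sigma}}+\frac k\sigma\Big)\|f\|^2\le\tfrac14\|f\|^2.$$
By Jensen's inequality, $\mathbb E\|W_{s+k}\cdots W_{s+1}f\|^2\ge\|g_k\|^2\ge\frac9{16}\|f\|^2$. ∎

From now on $f$ is a Fiedler vector, so $\|\nabla f\|^2=\lambda_{N-1}\|f\|^2$. On the grid we take $f(x)=\cos(\pi(x_1-\frac12)/M)$. It satisfies $|f|\le1$, $\|f\|^2=N/2$ and $|\nabla f|\le\pi/M$, and $\lambda_{N-1}\le\pi^2/M^2$. We fix a round and drop the index $t$.

Let $U\subseteq V$ be connected, and let $H$ be a matrix supported on $U\times U$ whose rows and columns sum to zero. For any $u_0\in U$,
$$\langle f,Hg\rangle=\sum_{u\ne v}(f(u)-f(u_0))H(u,v)(g(v)-g(u)).$$
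Writing $\|\nabla f\|_U$ for the norm over the edges inside $U$, we obtain
$$|\langle f,Hg\rangle|\le\sqrt{|U|}\,\|\nabla f\|_U\sum_{u\ne v}|H(u,v)|\,|g(v)-g(u)|.\tag{8}$$

**Small clusters.** The matrix $W-I$ is block diagonal over the clusters, and each block has zero row and column sums. Apply (8) to each block, and then Cauchy–Schwarz using $\sum_{u,v\in\mathcal C}W(u,v)=|\mathcal C|$. This gives
$$|\langle f,(W-I)g\rangle|\le\Big(\sum_{\mathcal C}|\mathcal C|^2\|\nabla f\|_{\mathcal C}^2\Big)^{1/2}\sqrt{2\mathcal E_W(g)}.\tag{9}$$
Taking expectations, $|\langle f,(P-I)g\rangle|\le\|\nabla f\|\sqrt{2\chi\,\mathcal E_P(g)}$. Thus $f$ is $\sigma$-slow with $\sigma=1/(2\chi\lambda_{N-1})$. Since $\lambda_1\le2\Delta$, the first bound of Theorem 2 follows. Below $p_c$ we have $\chi\lesssim1$ by (P1), which proves part 2 of Theorem 3.

**Large clusters.** On the grid, use (9) only for clusters of size at most $b$. The block of any other cluster contributes
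$$\Big|\sum_{u,v\in\mathcal C}W(u,v)(f(u)-f(v))g(v)\Big|\le\frac\pi M|\mathcal C|.$$
So $f$ is $\sigma$-slow with
$$\sigma\gtrsim\min\Big\{\frac{M^2}{b^2},\ \frac M{\max_v\Pr(|\mathcal C(v)|>b)}\Big\}.$$
Taking $b=1$ proves part 1. At $p_c$ in the plane, (P2) bounds the probability by $O(b^{-\alpha/2})$. Taking $b=M^{1/4}$ gives $\sigma\gtrsim M^{1+\alpha/8}$, which proves part 3.

**Bounded radius.** Suppose the rule has radius $r$, and fix $Z=\{v_1,v_2,\dots\}\subseteq V$. Let $b$ bound the size of every ball of radius $r+1$ and of every component of $G-Z$. Suppose that every ball of radius $r$ contains at most $m$ vertices of $Z$, and put $\Xi=(1-p)^{-m}$.

Let $S^i=S\setminus\{v_1,\dots,v_i\}$. Row $u$ of $W(S^i)$ has the law of row $u$ of $W(S)$ conditioned on at most $m$ specified agents being inactive. Since entries are nonnegative,
$$\mathbb E\,W(S^i)(u,v)\le\Xi\,P(u,v).\tag{10}$$
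Now decompose
$$W(S)-I=\big(W(S\setminus Z)-I\big)+\sum_iH_i,\qquad H_i=W(S^{i-1})-W(S^i).$$
By (9) and (10), the first term contributes at most $b\|\nabla f\|\sqrt{2\Xi\,\mathcal E_P(g)}$ to $|\langle f,(P-I)g\rangle|$.

Each $H_i$ has zero row and column sums, and is supported on the ball $U_i$ of radius $r+1$ around $v_i$. By (8) and (10),
$$\mathbb E|\langle f,H_ig\rangle|\le2\Xi b\,\|\nabla f\|_{U_i}\Big(\sum_{u,v\in U_i}P(u,v)(g(v)-g(u))^2\Big)^{1/2}.$$
Every vertex lies in at most $b$ of these balls, so the sum over $i$ is at most $2\Xi b^2\|\nabla f\|\sqrt{2\mathcal E_P(g)}$. Hence $f$ is $\sigma$-slow with $\sigma=1/(18\,\Xi^2b^4\lambda_{N-1})$.

The choice $Z=V$ proves the second bound of Theorem 2. On the grid, let $Z$ consist of the vertices with some coordinate divisible by $r$. Then we can take $b=(2r+3)^d$ and $m=3d(2r+1)^{d-1}$, which proves part 4 of Theorem 3. ∎

## F Proof of Theorem 4

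Let $q=\Pr(S_t\ne\emptyset)\in[p,1]$. Note that $x_t(v)$ is defined for every $v$ and is independent of $S_t$.

**Upper bounds.** We use the decomposition of Achddou et al. (2024, Lemma 1). Let $\bar z_t$ and $\bar g_t$ be the averages of the rows of $z_t$ and $g_t$. Let $\bar x_t=\Pi(-\eta\bar z_t)$ and $\hat g_t=|S_t|^{-1}\sum_vg_t(v)$, with $\hat g_t=0$ in empty rounds. By convexity and the Lipschitz property, the regret against any $x^*\in\mathcal X$ is at most
$$3\sum_t\frac1{|S_t|}\sum_{v\in S_t}\|x_t(v)-\bar x_t\|+\sum_t\langle\hat g_t,\bar x_t-x^*\rangle.$$

We have $(I-J)z_t=\sum_{s<t}W_{t-1}\cdots W_{s+1}(I-J)g_s$. Each $g_s$ has Frobenius norm at most $\sqrt N$ and is independent of the later matrices. Hence
$$\frac1N\sum_v\mathbb E\|z_t(v)-\bar z_t\|\le\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor/2}\le4\tau.$$
Since $\Pi$ is nonexpansive and $\mathbb E[\mathbb 1\{v\in S_t\}/|S_t|]=q/N$, the first term has expectation at most $12\eta\tau T$.

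The vectors $\xi_t=\hat g_t-(q/p)\bar g_t$ are martingale differences of norm at most $2/p$. Thus $\mathbb E\sup_{x^*}\sum_t\langle\xi_t,\bar x_t-x^*\rangle\le2\sqrt T/p$. The standard FTRL bound gives $\sum_t\langle\bar g_t,\bar x_t-x^*\rangle\le1/(2\eta)+\eta T$ for every $x^*\in\mathcal X$ (Orabona, 2019).

With $\eta=(\tau T)^{-1/2}$, the expected regret is $O(\sqrt{\tau T})$. Theorem 1 and the Laplacian rule now give all the upper bounds.

**Lower bounds.** Each part of Theorem 3 was proved by showing that the cosine vector $f$ is $\sigma$-slow. By part 1, and because a $\sigma$-slow vector is also slow for smaller parameters, we may assume $M\lesssim\sigma\le T$. Put $k=\lfloor(1-p)\sigma/32\rfloor\ge2$. We show that every learning rate gives worst-case expected regret $\gtrsim\sqrt{kT}$. Our losses depend on one coordinate, so we treat states and actions as scalars.

Suppose first that $\eta\le(kT)^{-1/2}$, and take $\ell_t(v,x)=x$. Then $0\le z_t(v)\le t-1$. The expected regret is at least $q\sum_{t\le T}(1-\eta(t-1))_+\gtrsim\sqrt{kT}$.

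Suppose now that $\eta>(kT)^{-1/2}$. Split time into epochs of $k$ rounds, and draw an independent uniform sign $\varepsilon$ for each. Within the epoch, use
$$\ell_t(v,x)=\tfrac12\varepsilon f(v)x+\tfrac18|x|.$$
The action 0 has zero loss, so the regret is at least the algorithm's loss. By symmetry,
$$\mathbb E\frac{\mathbb 1\{u,v\in S_t\}}{|S_t|^2}=b_0+b_1\mathbb 1\{u=v\},\qquad Nb_0+b_1=\frac qN,\qquad0\le b_1\le\frac2{pN^2}.$$
The last bound uses $\mathbb E[1/(1+|S_t|)]\le1/(pN)$. Since $\sum_vf(v)=0$, for $N\ge16/p^2$ the expected loss in round $t$ is at least
$$\Big(\frac q{8N}-\frac{b_1}2\Big)\sum_u\mathbb E|x_t(u)|\ge\frac p{16N}\sum_u\mathbb E|x_t(u)|.\tag{11}$$

Couple two runs that differ only in the sign of the current epoch, and let $D_t=z_t^+-z_t^-$. This vector is zero at the start of the epoch and obeys
$$D_{t+1}=W_tD_t+\operatorname{diag}(\mathbb 1_{S_t})(f+e_t),$$
where $e_t$ is determined before round $t$ and $\|e_t\|_\infty\le1/4$. After $i$ rounds of the epoch, with $1\le i<k$, we have $\|D_t\|_\infty\le2i$. Lemma 4 gives
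$$\sum_u\mathbb E|D_t(u)|\ge\langle f,\mathbb ED_t\rangle\ge ip\Big(\frac{3N}8-\frac N4\Big)=\frac{ipN}8.$$
Moreover,
$$|x_t^+(u)|+|x_t^-(u)|\ge\min\{1,\eta|D_t(u)|\}\ge\frac{|D_t(u)|}{2i}\min\{1,2\eta i\}.$$
So (11) is at least a constant times $\min\{1,\eta i\}$. Complete epochs cover at least $T/2$ rounds, and the expected regret is therefore $\gtrsim T\min\{1,\eta k\}\ge\sqrt{kT}$. Some fixed choice of the signs attains at least this average. ∎
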